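# Sharp bounds on the gain from dynamic slicing of a VWAP trade

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the share of the expected squared error of the optimal static VWAP strategy that intraday revisions can remove. Market impact is ignored, and price innovations are independent of volume. Suppose that volume has stationary independent increments on a deterministic clock, and that price variance accrues evenly on this clock. Then, whatever the volume distribution, the best dynamic strategy for a divisible order removes between $12\ln 2-8\approx31.8\%$ and $50\%$ of the error. Both constants are sharp, and a rule based on three earlier days of data already beats the static optimum. For orders in whole lots, the sharp upper bound is $1/\sqrt2$. The upper bounds also hold in a model where permanent volume shocks drive volatility. For baskets with Lévy volumes and constant correlations, the upper bounds always hold. The lower bound holds when covariances are nonnegative, but can fail for a long–short trade.

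*JEL classification:* C61; G23; G24

*Keywords:* VWAP trade; Optimal trade execution; Dynamic strategy; Sharp bounds

## 1. Introduction

A trader whose benchmark is the volume-weighted average price (VWAP) must follow weights that are revealed only at the close. Konishi (2002) derives the best schedule that can be fixed before the opening. He argues that such a schedule is adequate for illiquid stocks, because volume forecasts are unreliable, and leaves the value of intraday revision for later study. This paper measures that value. We call the share of the static expected squared error removed by the best dynamic strategy the *gain*.

Dynamic strategies have since been studied in many models. McCulloch and Kazakov (2012) condition the ideal trading path on current information. Białkowski et al. (2008) update volume forecasts during the day. Frei and Westray (2015) solve a control problem with gamma volume in which relative volume is observed, and Cartea and Jaimungal (2016) give closed-form strategies under price impact. Busseti and Boyd (2015) treat total volume as unknown, as we do. On NYSE data they reduce the root mean squared error of the static schedule by 10%.

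Theoretical comparisons address other criteria. Static strategies are optimal for exponential utility when volume is deterministic (Guéant and Royer, 2014), and for expected cost when the volume rate is a geometric Brownian motion (Kato, 2015). Kakade et al. (2004) bound worst-case ratios between the market VWAP and a trader's price. We know of no earlier bound on the gain, in either direction, that is uniform over volume distributions.

Our basic model has independent, identically distributed volume increments, with price variance accruing evenly alongside them. It yields three findings.

First, the static schedule for a divisible order is never close to optimal: the gain is at least $12\ln2-8$. No forecasting skill is involved. A large morning trade lowers the weight of every later price even when it says nothing about later volume.

Second, no strategy for a divisible order gains more than one half. In terms of standard deviation, the best attainable improvement therefore lies between 17.4% and 29.3%. Gamma volumes fill the interior of this range.

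Third, trading in whole lots raises the largest possible gain to exactly $1/\sqrt2$.

Section 2 sets up the comparison. Section 3 gives the bounds for one stock, including uneven variance profiles and some forms of autocorrelated volume. Section 4 treats baskets, and Section 5 states what remains open.

## 2. Formulation of dynamic slicing: single-stock case

Let $V(t)$ be cumulative market volume on $[0,T]$, excluding the trader's own, and let $Y(t)=V(t)/V(T)$. Let $y(t)$ be the fraction of the order executed by time $t$. The two average prices are $\mathrm{VWAP}=\int P\,dY$ and $\mathrm{vwap}=\int P\,dy$. Under Konishi's Assumption 1, including the trader's volume multiplies every error by the same constant.

**Assumption 1.** The price satisfies $dP(t)=\sigma(t)\,dB(t)$, with $\sigma>0$ and $E\int_0^T\sigma^2dt<\infty$. The Brownian motion $B$ is independent of the market variables, which are $V$, $\sigma$ and any state variables that drive them. The trader's information $\mathcal F_t$ consists of the history up to $t$ of $B$, $V$, $\sigma$ and any state variables that are observed.

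A *dynamic strategy* is a nondecreasing adapted process $y$ with values in $[0,1]$ and $y(T)=1$. A *static strategy* is a deterministic one. For an order of $v$ lots, $y$ must be a multiple of $1/v$. An order without this restriction is *divisible*.

Write $J(y)=E[(\mathrm{VWAP}-\mathrm{vwap})^2]$, and let $J_{\rm stat}$ and $J_{\rm dyn}$ be its infima over the two classes. The gain is $1-J_{\rm dyn}/J_{\rm stat}$. Define

$$\|Z\|^2=E\int_0^T\sigma^2Z^2dt,\qquad \bar y(t)=\frac{E[\sigma(t)^2Y(t)]}{E[\sigma(t)^2]},\qquad m(t)=E[Y(t)\mid\mathcal F_t],$$

and set $S=\|Y-\bar y\|^2$ and $G=\|m-\bar y\|^2$. The function $\bar y$ is Konishi's target curve. The following projection identities are standard.

**Proposition 1.** *Under Assumption 1, every dynamic strategy satisfies*

$$J(y)=S-G+\|y-m\|^2=S+\|y-\bar y\|^2-2\langle y-\bar y,\,m-\bar y\rangle. \tag{1}$$

*For a static strategy the inner product is zero.*

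**Proof.** See Appendix A.

In all our models $\bar y$ is nondecreasing. For a divisible order, it follows that $J_{\rm stat}=S$ and that the gain is at most $G/S$. Equality holds when $m$ is nondecreasing. Assumption 1 is maintained from now on, and orders are divisible until Section 3.3.

## 3. Derivation of the bounds: single-stock case

### 3.1. Uncorrelated case: $\sigma$ is deterministic

**Assumption 2.** Volatility is deterministic, and $V(t)=L(u(t))$ for a deterministic, nondecreasing, right-continuous clock $u:[0,T]\to[0,1]$ with $u(T)=1$. One of the following holds.

(a) The clock takes values in $\{0,1/n,\dots,1\}$, and $L(k/n)=q_1+\dots+q_k$, where the $q_i$ are i.i.d., positive and not constant.

(b) $L$ is a strictly increasing Lévy process that is not deterministic.

No moments are required. The clock can describe a U-shaped volume pattern, and its jumps describe batch auctions.

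The *variance profile* $\mu$ is the image of $\sigma(t)^2dt$ under $u$, restricted to $(0,1)$. We assume that $\mu\ne0$, and distinguish three increasingly special cases.

- It is *front-loaded* if $\mu(I)\ge\mu(1-I)$ for every Borel set $I\subset(0,1/2)$.
- It is *symmetric* if equality always holds.
- It is *uniform* if it is a multiple of Lebesgue measure, or consists of equal masses at $1/n,\dots,(n-1)/n$.

For a clock reading $u\in(0,1)$, a multiple of $1/n$ in case (a), let $A=L(u)$ be past volume and $C=L(1)-L(u)$ be future volume. Set

$$Y_u=\frac{A}{A+C},\qquad R(u)=\frac{\operatorname{Var}(E[Y_u\mid A])}{\operatorname{Var}(Y_u)}.$$

Thus $R(u)$ is the share of the variance of relative volume that the trader can explain at that moment.

**Proposition 2.** *Under Assumption 2, $EY_u=u$ and $\operatorname{Var}(Y_u)=Hu(1-u)$ for a constant $H>0$. Moreover,*

$$R(u)\ge\frac{1-u}{2-u}, \tag{2}$$

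$$R(u)+R(1-u)\le1, \tag{3}$$

$$R(u)\le1-u\quad\text{if } u\le 1/2. \tag{4}$$

**Proof.** See Appendix B.

The function $E[a/(a+C)]$ increases with both $a$ and $u$. Hence $m$ is nondecreasing, and the trader can follow it without selling. The gain is then a weighted average of $R$, with weights

$$\hat\mu(du)=\frac{u(1-u)\,\mu(du)}{\int u(1-u)\,d\mu}.$$

**Proposition 3.** *Under Assumption 2, if the variance profile is front-loaded, then*

$$\int\frac{1-u}{2-u}\,d\hat\mu\ \le\ \text{gain}\ \le\ \int(1-u)\,d\hat\mu. \tag{5}$$

*For each such profile, every value strictly between the bounds is the gain for some gamma-distributed volume. The lower bound is valid and sharp for every profile. The upper bound equals $1/2$ for symmetric profiles. For every uniform profile,*

$$12\ln2-8\ \le\ \text{gain}\ \le\ \tfrac12, \tag{6}$$

*and both constants are sharp for Lebesgue measure.*

**Proof.** See Appendix C.

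The lower bound is approached when one trade dominates the day. The upper bound is approached when volume consists of many small trades. Table 1 shows that the range depends little on how finely the day is divided.

**Table 1.** Sharp range of the gain, from (5)

| Variance profile | Infimum | Supremum |
|---|---|---|
| Uniform, 2 periods | 0.3333 | 0.5 |
| Uniform, 3 periods | 0.3250 | 0.5 |
| Uniform, 9 periods | 0.3186 | 0.5 |
| Lebesgue measure | 0.3178 | 0.5 |
| Density proportional to $2-u$ | 0.3333 | 0.5333 |

Konishi's objection to dynamic strategies concerns estimation error, so we next remove the need to know the model. Given the volumes $V_1,\dots,V_D$ of $D$ earlier days, complete today's volume with the remainder of each earlier day, and average:

$$\hat y(t)=\frac1D\sum_{d=1}^D\frac{V(t)}{V(t)+V_d(T)-V_d(t)}.$$

This rule uses no knowledge of the distribution, the clock or the volatility.

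**Proposition 4.** *Under Assumption 2, let the earlier days be independent copies of today. Then $\hat y$ is a dynamic strategy, and its error, averaged also over the earlier days, is*

$$J(\hat y)=(1+1/D)\,J_{\rm dyn}.$$

*For a uniform profile and $D\ge3$, this is less than $0.91\,J_{\rm stat}$.*

**Proof.** See Appendix D.

In this model, three days of data thus suffice to beat a static trader who knows the true distribution.

### 3.2. Correlated case: $\sigma$ moves with trading activity

We now allow persistent changes in volume that also affect volatility, in the spirit of Clark (1973). Time is measured on a deterministic clock with $T=1$, which absorbs any seasonal pattern common to volume and variance.

**Assumption 3.** For constants $\eta,\gamma\ge0$,

$$V(t)=\Theta\int_0^te^{\xi(s)}dL(s),\qquad \sigma(t)^2=\Theta'e^{\gamma\xi(t)},\qquad \xi(t)=\eta\tilde B(t)-\tfrac12\gamma\eta^2t.$$

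Here $L$ is as in Assumption 2(b), and $\tilde B$ is a Brownian motion. The daily levels $(\Theta,\Theta')$ are positive, with any joint distribution such that $E\Theta'<\infty$. The three objects $L$, $\tilde B$ and $(\Theta,\Theta')$ are independent.

Jumps of $L$ are temporary surges, while moves of $\xi$ are permanent. The drift of $\xi$ makes price variance a martingale. We allow the trader to be told the daily levels, and which surges are permanent.

**Proposition 5.** *Under Assumption 3, $\bar y$ is nondecreasing and $G\le S/2$, whichever state variables are observed. Hence the gain is at most $1/2$, and this is sharp. If $\Theta$ is not observed, the gain can be arbitrarily close to zero.*

**Proof.** See Appendix E.

Thus the upper bound survives this form of autocorrelation, but the lower bound does not.

For mean-reverting activity we prove the upper bound to leading order. Let $\zeta$ be a stationary, time-reversible Markov process with a strongly continuous $L^2$ semigroup. Examples include Ornstein–Uhlenbeck processes, two-regime models and independent combinations of these. Let $f$ be bounded, with $Ef(\zeta(0))=0$.

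**Proposition 6.** *Let $\sigma$ be constant and $V(t)=\int_0^t\{1+\varepsilon f(\zeta(s))\}ds$. Suppose that $\zeta$ is observed, and let static strategies depend on the opening state $\zeta(0)$. Then, as $\varepsilon\to0$,*

$$J_{\rm dyn}\ge\tfrac12J_{\rm stat}-O(\varepsilon^3).$$

*Unless $f(\zeta)$ is constant through the day, $J_{\rm stat}$ is of exact order $\varepsilon^2$, so the gain is at most $1/2+O(\varepsilon)$.*

**Proof.** See Appendix F.

Some restriction on volume is necessary. If $V(T)$ is known in advance, the strategy $y=Y$ removes the whole error.

### 3.3. Orders in whole lots

Konishi's optimal schedule for $v$ lots rounds $\bar y$ to the nearest multiple of $1/v$. A dynamic trader has a further advantage here, since the direction of rounding can respond to the day's volume.

**Proposition 7.** *Under Assumption 2 or 3, the gain for an order of any number of lots is at most $\sqrt{G/S}$. In particular, under Assumption 2 with a symmetric profile, or under Assumption 3,*

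$$J_{\rm dyn}\ge\left(1-\frac1{\sqrt2}\right)J_{\rm stat}. \tag{7}$$

*Equality holds for an order of three lots under Assumption 2(a), when $n=2$ and each volume equals $3\pm\sqrt2$ with equal probabilities. Under Assumption 2 with a profile proportional to Lebesgue measure, the gain is at most $2^{-2/3}<0.63$.*

**Proof.** See Appendix G.

We do not claim that the last constant is sharp.

## 4. Derivation of the bounds: multiple-stock case

### 4.1. Formulation and bounds

Consider $N$ stocks with volumes $V_i(t)=L_i(u(t))$. Here $(L_1,\dots,L_N)$ is a Lévy process with strictly increasing components, which may jump together. Price innovations are independent of volumes.

Let the prices, multiplied by their basket weights, have covariance rate $\sigma(t)^2M$. The function $\sigma$ is deterministic, and $M$ is a constant positive semidefinite matrix. A sell order has a negative weight. With $Y$, $y$ and $m$ read as vectors, (1) holds for

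$$\|Z\|^2=E\int_0^T\sigma^2Z^{\top}MZ\,dt.$$

We assume that $S>0$.

**Proposition 8.** *In this model, the upper bound in (5) holds for every front-loaded profile. For symmetric profiles, (7) holds for any numbers of lots. If all entries of $M$ are nonnegative, the lower bound in (5) holds for divisible orders and every profile.*

**Proof.** See Appendix H.

### 4.2. Example: a long–short trade with $N=2$

The sign condition cannot be dropped. Buy one stock and sell a perfectly correlated one, so that $z^\top Mz=(z_1-z_2)^2$. Take $T=\sigma=1$ and $u(t)=t$.

Let $(t_k,x_k)$ be a unit-rate Poisson process on $(0,\infty)^2$, with independent fair signs $s_k$. For $K>1$ and $\varepsilon>0$, set

$$L_1(t)=\sum_{t_k\le t}x_k^{-K},\qquad L_2(t)=\sum_{t_k\le t}(x_ke^{\varepsilon s_k})^{-K}.$$

Call $x_k$ and $x_ke^{\varepsilon s_k}$ the scores of trade $k$ in the two stocks. As $K\to\infty$, $Y_i(t)$ tends almost surely to the indicator that the day's lowest score in stock $i$ occurs by time $t$.

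Let $a_i$ be the lowest score in stock $i$ up to $t$. The two sets of scores have intensities $1$ and $\cosh\varepsilon$, so

$$m_1(t)\to e^{-(1-t)a_1},\qquad m_2(t)\to e^{-(1-t)a_2\cosh\varepsilon}.$$

We have $|\ln(a_2/a_1)|\le\varepsilon$ and $\ln\cosh\varepsilon\le\varepsilon$, and the function $z\mapsto\exp(-e^z)$ has Lipschitz constant $1/e$. The two limits therefore differ by at most $\varepsilon$, which gives $\lim G\le\varepsilon^2$.

Now let $x_{(1)}<x_{(2)}$ be the day's two smallest values of $x_k$. Their ratio is uniform on $(0,1)$. The two limiting indicators differ if this ratio exceeds $e^{-2\varepsilon}$, the signs are $(+,-)$, and the two trades lie on opposite sides of $t$. Hence

$$\lim S\ge\int_0^1(1-e^{-2\varepsilon})\cdot\tfrac14\cdot2t(1-t)\,dt=\frac{1-e^{-2\varepsilon}}{12}.$$

The limiting gain is at most $12\varepsilon^2/(1-e^{-2\varepsilon})$, which tends to zero with $\varepsilon$.

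## 5. Conclusion

With stationary independent volume increments and a uniform variance profile, dynamic slicing of a divisible order removes between $12\ln2-8$ and one half of the static error. Neither constant can be improved, and whole lots raise the upper bound to $1/\sqrt2$. The upper bounds come from a symmetry between the volume already seen and the volume still to come. For this reason they extend to the permanent shocks and correlated volatility of Assumption 3.

Two questions remain open. The first is whether the bound of one half holds exactly for reversible mean-reverting activity, where we have proved it only to leading order. The second is the largest whole-lot gain when the profile is Lebesgue measure, which lies between $1/2$ and $2^{-2/3}$. Market impact and volume that reacts to price changes are outside our analysis.

## Appendix A. Proof of Proposition 1

Enlarge the filtration at time zero by the whole paths of the market variables. By independence, $B$ remains a Brownian motion, and now both $Y$ and $y$ are adapted. Integration by parts gives $\mathrm{VWAP}-\mathrm{vwap}=\int_0^T(y-Y)\,dP$. The Itô isometry then gives $J(y)=\|Y-y\|^2$.

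Since $\sigma(t)$ is $\mathcal F_t$-measurable, $Y-m$ is orthogonal to every bounded $\mathcal F_t$-adapted process. Thus $J(y)=\|Y-m\|^2+\|y-m\|^2$ and $S=\|Y-m\|^2+G$. This proves the first equality in (1), and expanding the square proves the second. Finally, $E[\sigma^2(m-\bar y)]=0$ at each time, so $m-\bar y$ is orthogonal to deterministic functions. □

## Appendix B. Proof of Proposition 2

*Moments.* We use Laplace transforms, as is customary for normalized random sums; see Lijoi et al. (2014). Put $\bar u=1-u$ and $\psi(a)=-\ln Ee^{-aL(1)}$. In both cases of Assumption 2,

$$Ee^{-aA}=e^{-u\psi(a)},\qquad Ee^{-aC}=e^{-\bar u\psi(a)}.$$

If the law of $A$ is reweighted by $e^{-aA}$ with $a>0$, its mean becomes $u\psi'(a)$ and its variance becomes $-u\psi''(a)>0$. The same holds for $C$, with $\bar u$ in place of $u$. Define

$$F(a,b)=e^{-\psi(a+b)},\qquad \delta(a,b)=\psi(a)+\psi(b)-\psi(a+b).$$

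Subscripts denote partial derivatives. By concavity of $\psi$, we have $\delta_a,\delta_b\ge0$ and $\delta_{ab}=-\psi''(a+b)>0$.

Let

$$Z=Y_u-u=\int_0^\infty(\bar uA-uC)\,e^{-a(A+C)}\,da.$$

Let $Z'$ be the same expression with $C$ replaced by an independent copy $C'$. Fubini's theorem applies below because $|\bar uA-uC|\le A+C$.

Under the weight $e^{-a(A+C)}$, the variable $\bar uA-uC$ has mean zero and variance $-u\bar u\psi''(a)$. Therefore $EZ=0$ and

$$EZ^2=u\bar uH,\qquad H=\iint F\delta_{ab}\,da\,db>0, \tag{B.1}$$

where the integral is over $(0,\infty)^2$. It is finite because $Z$ is bounded.

The weight $e^{-(a+b)A-aC-bC'}$ has total mass $Fe^{-\bar u\delta}$. Under it, $\bar uA-uC$ and $\bar uA-uC'$ have means $-u\bar u\delta_a$ and $-u\bar u\delta_b$. Their covariance is $u\bar u^2\delta_{ab}$. Hence

$$\operatorname{Var}(E[Z\mid A])=E[ZZ']=u\bar u^2\iint Fe^{-\bar u\delta}\,(\delta_{ab}+u\delta_a\delta_b)\,da\,db. \tag{B.2}$$

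*Proof of (2).* Put $H_1=\iint Fe^{-\bar u\delta}\delta_{ab}$. By (B.1) and (B.2), $R(u)\ge\bar uH_1/H$. It remains to show that $H\le(1+\bar u)H_1$.

The function $1-e^{-\bar u\delta}$ is continuous on the closed quadrant and vanishes on both axes. Its mixed derivative is $\bar ue^{-\bar u\delta}(\delta_{ab}-\bar u\delta_a\delta_b)$, which is at most $\bar ue^{-\bar u\delta}\delta_{ab}$. Integrating over $[\epsilon,a]\times[\epsilon,b]$ and letting $\epsilon\to0$ gives

$$1-e^{-\bar u\delta(a,b)}\le\bar u\int_0^a\!\!\int_0^be^{-\bar u\delta}\delta_{ab}. \tag{B.3}$$

Next, $F_{ab}=F\{\psi'(a+b)^2+\delta_{ab}\}\ge F\delta_{ab}$. Since also $F_{ab}=E[L(1)^2e^{-(a+b)L(1)}]$,

$$\int_a^\infty\!\!\int_b^\infty F\delta_{ab}\le\int_a^\infty\!\!\int_b^\infty F_{ab}=F(a,b). \tag{B.4}$$

Multiply (B.3) by $F\delta_{ab}$ and integrate over the quadrant. On the right side, exchange the order of integration and apply (B.4). The result is $H-H_1\le\bar uH_1$, as required.

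*Proof of (3).* The projections $E[Z\mid A]$ and $E[Z\mid C]$ lie in orthogonal subspaces. Their variances therefore sum to at most $EZ^2$, which is the two-variable case of the inequality of Efron and Stein (1981). The pair $(C,A)$ has the law of past and future volume at clock reading $1-u$, and $C/(A+C)=1-Y_u$. Thus the second variance equals $R(1-u)EZ^2$.

*Proof of (4).* We count terms in the orthogonal decomposition of Hoeffding (1948), a method used for partial sums by Dembo et al. (2001). It suffices to treat $u=k/n\le1/2$ with i.i.d. increments $q_1,\dots,q_n$. In case (b), irrational $u$ then follows by stochastic continuity and bounded convergence.

Put $p_i=q_i/\sum_jq_j$. Let $e_i=\bar u$ for $i\le k$ and $e_i=-u$ otherwise. Then $Z=\sum_ie_ip_i$ and $\sum_ie_i=0$. Write $Z=\sum_IZ_I$ for the Hoeffding decomposition over nonempty sets $I\subset\{1,\dots,n\}$. The conditional expectation $E[Z\mid A]=E[Z\mid q_1,\dots,q_k]$ is the sum over $I\subset\{1,\dots,k\}$.

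Fix a size $r=|I|\le k$. By symmetry, the component $(p_j)_I$ is the same for all $j\notin I$. Call it $d_I$. Then

$$Z_I=\sum_{i\in I}e_ig_i,\qquad g_i=(p_i)_I-d_I.$$

The numbers $\alpha=Eg_i^2$ and $\beta=Eg_ig_j$, for $i\ne j$, depend only on $r$, and $\beta\le\alpha$. For $r=1$, set $\beta=\alpha$. We have

$$EZ_I^2=(\alpha-\beta)\sum_{i\in I}e_i^2+\beta\Big(\sum_{i\in I}e_i\Big)^2.$$

The variance formula for sampling without replacement gives

$$\sum_{|I|=r}EZ_I^2=\binom nr ru\bar u\Big(\alpha-\beta\frac{r-1}{n-1}\Big)\ge\binom nr ru\bar u\,\alpha\,\frac{n-r}{n-1}.$$

The sets of size $r$ inside $\{1,\dots,k\}$ contribute at most $\binom kr\bar u^2r^2\alpha$. If $\alpha>0$, their share is therefore at most

$$\bar u\,r\prod_{j=1}^{r-1}\frac{k-j}{n-j-1}\le\bar u\,r\,2^{1-r}\le\bar u.$$

Sizes $r>k$ contribute nothing to the conditional expectation. Summing over $r$ proves (4). □

## Appendix C. Proof of Proposition 3

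Propositions 1 and 2 give $\text{gain}=\int R\,d\hat\mu$, so (2) gives the lower bound.

If $\mu$ is front-loaded, then $\hat\mu$ is the sum of a symmetric measure and a nonnegative measure on $(0,1/2)$. The integral of $R(u)-(1-u)$ is nonpositive against the first by (3), and against the second by (4). This gives the upper bound.

For sharpness, let $A$, $C$ and $C'$ be independent gamma variables with unit scale and shapes $\theta u$, $\theta\bar u$ and $\theta\bar u$. Such volumes are available in both cases of Assumption 2. The ratio $Y_u$ is independent of $A+C$ and has variance $u\bar u/(\theta+1)$. Hence $\operatorname{Cov}(Y_u,A)=\theta\operatorname{Var}(Y_u)$, and

$$R(u)\ge\operatorname{Corr}(Y_u,A)^2=\frac{\theta}{\theta+1}\,\bar u.$$

The gain thus approaches the upper bound as $\theta\to\infty$.

As $\theta\to0$, the triple $(A^\theta,C^\theta,C'^\theta)$ converges in law to $(U_1^{1/u},U_2^{1/\bar u},U_3^{1/\bar u})$, where the $U_i$ are independent and uniform on $(0,1)$. Ties have probability zero. So $A/(A+C)$ and $A/(A+C')$ converge jointly to the indicators that the first coordinate exceeds the second and the third, respectively. Each event has probability $u$, and their intersection has probability $u/(2-u)$. Therefore

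$$R(u)\to\frac{u/(2-u)-u^2}{u\bar u}=\frac{1-u}{2-u}.$$

By bounded convergence, the gain approaches the lower bound and is continuous in $\theta$. It thus takes every intermediate value.

It remains to prove (6). Put $g_*=12\ln2-8$. The function

$$\frac{u(1-u)^2}{2-u}=\frac2{2-u}-1-u^2$$

has integral $g_*/6$ on $[0,1]$, while $u(1-u)$ has integral $1/6$. This settles the Lebesgue case.

For equal masses with spacing $h=1/n\le1/2$, the two integrals are replaced by trapezoidal sums. The second sum is $(1-h^2)/6$. Since $2/(2-u)$ has a positive sixth derivative, the Euler–Maclaurin formula bounds its sum below by $2\ln2+h^2/8-h^4/64$. The first sum is therefore at least

$$g_*/6-h^2/24-h^4/64\ \ge\ g_*(1-h^2)/6.\qquad\square$$

## Appendix D. Proof of Proposition 4

Each term of $\hat y$ is nondecreasing and equals one at $T$. Given today's volume up to $t$, the $D$ terms and $Y(t)$ are i.i.d. with mean $m(t)$. Hence

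$$E(Y(t)-\hat y(t))^2=(1+1/D)\,E(Y(t)-m(t))^2.$$

The same factor appears in nearest-neighbor estimation (Cover, 1968). Multiplying by $\sigma(t)^2$ and integrating gives the identity. The last claim follows from (6), since $\frac43(9-12\ln2)<0.91$. □

## Appendix E. Proof of Proposition 5

More information can only increase $G$, so suppose first that all state variables are observed. The level $\Theta$ cancels from $Y$, and $\Theta'$ multiplies both $S$ and $G$ by $E\Theta'$. We may therefore set both equal to one.

We combine a change of measure with time reversal, as Henderson and Wojakowski (2002) do for Asian options. Let $I(t)=\int_0^te^{\xi}dL$. Fix $t\in(0,1)$ and write $Y(t)=A/(A+C)$, where

$$A=\int_0^te^{\xi(s)-\xi(t)}dL(s),\qquad C=\int_t^1e^{\xi(s)-\xi(t)}dL(s).$$

Let $Q_t$ be the probability measure with density $\sigma(t)^2=e^{\gamma\xi(t)}$. Under both the original measure and $Q_t$, the variable $C$ is independent of $\mathcal F_t$ and has the original law of $I(1-t)$.

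By Girsanov's theorem, $\xi$ has drift $+\gamma\eta^2/2$ on $[0,t]$ under $Q_t$. The reversed process $r\mapsto\xi(t-r)-\xi(t)$ therefore has the original law of $\xi$ on $[0,t]$. Reversal also preserves the law of the increments of $L$. Thus, under $Q_t$, the variable $A$ has the original law of $I(t)$.

With $I'$ an independent copy of $I$, it follows that

$$\bar y(t)=E\frac{I(t)}{I(t)+I'(1-t)},$$

which is nondecreasing. It also follows that replacing $t$ by $1-t$ exchanges the laws of $A$ and $C$.

Put $S_t=\operatorname{Var}_{Q_t}Y(t)$ and $G_t=\operatorname{Var}_{Q_t}m(t)$. The proof of (3) now gives $G_t+G_{1-t}\le S_t$. Integrating over $t$ gives $2G\le S$. Sharpness follows from Proposition 3 by taking $\eta=0$.

For the last claim, let $\eta=0$ and $\Theta'=1$, and let $L$ be a gamma process. Let $\ln\Theta$ be uniform on $[0,K]$, and suppose that only prices and volume are observed. The path $(V(s)/V(t))_{s\le t}$ is independent of $(\Theta,L(t),L(1))$, so $m(t)-t=h(\ln V(t))$ for some function $h$ with $|h|\le1$.

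The total variation distance between the laws of $(Y(t),\ln V(t))$ and $(Y(t),\ln\Theta)$ is at most $E\min\{1,|\ln L(t)|/K\}$, which tends to zero as $K\to\infty$. The second pair has independent coordinates. Hence

$$E(m(t)-t)^2=E[(Y(t)-t)\,h(\ln V(t))]\to0.$$

Thus $G\to0$, while $S$ does not depend on $K$. □

## Appendix F. Proof of Proposition 6

Take $\sigma=1$. Put $I(t)=\int_0^tf(\zeta(s))ds$ and $Z(t)=I(t)-tI(1)$. Then $Y(t)=t+\varepsilon Z(t)+O(\varepsilon^2)$ uniformly. The best static strategy is $E[Y(t)\mid\zeta(0)]$. Consequently $J_{\rm stat}=\varepsilon^2S_0+O(\varepsilon^3)$ and $J_{\rm dyn}\ge\varepsilon^2S_1-O(\varepsilon^3)$, where

$$S_0=\int_0^1E\operatorname{Var}(Z(t)\mid\zeta(0))\,dt,\qquad S_1=\int_0^1E\operatorname{Var}(Z(t)\mid\mathcal F_t)\,dt.$$

Let $\kappa(t)=E\operatorname{Var}(I(t)\mid\zeta(0))$. The Markov property gives $S_1=\int_0^1t^2\kappa(1-t)\,dt$. Given $\zeta(t)$, the reversed past and the future are independent and have the same transition law. Hence

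$$E\operatorname{Var}(Z(t)\mid\zeta(t))=(1-t)^2\kappa(t)+t^2\kappa(1-t),$$

which integrates to $2S_1$. Decomposing $\operatorname{Var}Z(t)$ in two ways gives

$$2S_1-S_0=\int_0^1\big\{\operatorname{Var}E[Z(t)\mid\zeta(0)]-\operatorname{Var}E[Z(t)\mid\zeta(t)]\big\}\,dt.$$

The semigroup of $\zeta$ is self-adjoint. Let $\nu$ be the spectral measure of $f$ on $[0,\infty)$, and put $\phi(t)=\int_0^te^{-\lambda r}dr$. By the spectral theorem, the last display equals

$$\int\nu(d\lambda)\int_0^1\{a(t)^2-b(t)^2\}\,dt,$$

where $a(t)=\phi(t)-t\phi(1)$ and $b(t)=(1-t)\phi(t)-t\phi(1-t)$.

We claim that $0\le b(t)\le a(2t)$ for $t\le1/2$. On $[0,1]$, $\phi$ is a mixture of the functions $\min(t,h)$ with $0<h\le1$. For each of these,

$$b(t)=\min\{(1-2t)h,\ t(1-t-h)_+\},\qquad a(2t)=\min\{(1-2t)h,\ 2t(1-h)\}.$$

The claim follows by linearity. Since $b(1-t)=-b(t)$,

$$\int_0^1b^2dt=2\int_0^{1/2}b^2dt\le2\int_0^{1/2}a(2t)^2dt=\int_0^1a^2dt.$$

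Therefore $S_0\le2S_1$.

Finally,

$$\kappa(t)=\int\nu(d\lambda)\int_0^t\!\!\int_0^t\big(e^{-\lambda|r-s|}-e^{-\lambda(r+s)}\big)\,dr\,ds.$$

This is positive for $t>0$ unless $\nu$ is concentrated at zero, in which case $f(\zeta)$ is constant in time. Otherwise $S_0\ge S_1>0$. □

## Appendix G. Proof of Proposition 7

Let $d$ be the norm of the difference between $\bar y$ and its rounding to the nearest multiple of $1/v$. Then $J_{\rm stat}=S+d^2$. Every dynamic strategy in whole lots has $e=\|y-\bar y\|\ge d$. By (1) and the Cauchy–Schwarz inequality,

$$J(y)\ge S+e^2-2e\sqrt G\ge\big(1-\sqrt{G/S}\big)(S+e^2)\ge\big(1-\sqrt{G/S}\big)J_{\rm stat}. \tag{G.1}$$

Propositions 3 and 5 now give (7).

In the example, normalize $\mu$ to a unit mass at $1/2$, and write $q_i=3+\sqrt2s_i$ with fair signs $s_i$. Then

$$Y_{1/2}=\tfrac12+\tfrac{\sqrt2}{12}(s_1-s_2).$$

Thus $S=d^2=1/36$ and $J_{\rm stat}=1/18$. After the first auction, the dynamic trader holds $y=1/2+s_1/6$, which is one or two lots. By (1), the error is $1/18-\sqrt2/36$. This is equality in (7).

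Now let $\mu$ be Lebesgue measure, so that $d^2=1/(12v^2)$. By (1), the best dynamic strategy rounds $m$, which preserves monotonicity. Write $m_u=E[Y_u\mid A]$ and, for $c\in[0,1]$,

$$\Gamma(c)=\int_0^1E(m_u-c)_+\,du-\tfrac12(1-c)^2.$$

Jensen's inequality gives $\Gamma\ge0$. Also, $2\int_0^1\Gamma\,dc=G$, and $\Gamma(c)+c^2/2$ is convex.

With $c_k=(k-\frac12)/v$, we have

$$x^2-\operatorname{dist}(x,\mathbb Z/v)^2=\frac2v\sum_{k=1}^v(x-c_k)_+\qquad(0\le x\le1).$$

Hence $J_{\rm stat}-J_{\rm dyn}=\frac2v\sum_k\Gamma(c_k)$.

Fix $0<\rho\le1$. By convexity, $\Gamma(c_k)$ exceeds the average of $\Gamma$ over the interval of length $\rho/v$ centered at $c_k$ by at most $\rho^2/(24v^2)$. These intervals do not overlap, so

$$J_{\rm stat}-J_{\rm dyn}\le\frac G\rho+\frac{\rho^2}{12v^2}\le\frac S{2\rho}+\rho^2d^2.$$

For $\rho=2^{-1/3}$, the right side is $2^{-2/3}J_{\rm stat}$. □

## Appendix H. Proof of Proposition 8

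Future increments are independent of the joint history. Each $m_i$ is therefore the single-stock forecast, and is nondecreasing.

Fix stocks $i$ and $j$, and let $\Psi(a,b)=-\ln Ee^{-aL_i(1)-bL_j(1)}$. Redefine

$$F=e^{-\Psi},\qquad \delta(a,b)=\Psi(a,0)+\Psi(0,b)-\Psi(a,b).$$

If $\Pi$ is the Lévy measure, then

$$\delta_{ab}=\int z_iz_je^{-az_i-bz_j}\,\Pi(dz)\ge0.$$

Since $\delta$ vanishes on the axes, $\delta_a,\delta_b\ge0$. Also, $F_{ab}=F(\Psi_a\Psi_b+\delta_{ab})\ge F\delta_{ab}$.

The reweighting argument of Appendix B gives (B.1) for $E[Z_iZ_j]$ and (B.2) for $E[Z_iZ_j']$. The properties just listed give (B.3) and (B.4). Consequently,

$$E[Z_iZ_j']\ge\frac{1-u}{2-u}\,E[Z_iZ_j].$$

Multiplying by $M_{ij}\ge0$, summing and integrating proves the lower bound.

For general $M$, the proofs of (3) and (4) use only orthogonality and exchangeability. They apply to the vector $Z$ with the semi-inner product $x^\top My$. Since $E[Z^\top MZ]$ is proportional to $u(1-u)$, the upper bound follows as in Appendix C.

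For whole lots, let $d$ be the infimum of $\|y-\bar y\|$ over static strategies, so that $J_{\rm stat}=S+d^2$. Each realization of a dynamic strategy is a feasible static schedule, and the covariance rate is deterministic. Hence $\|y-\bar y\|\ge d$ for every dynamic strategy, and (G.1) applies. □

## References

Białkowski, J., Darolles, S., Le Fol, G., 2008. Improving VWAP strategies: a dynamic volume approach. *Journal of Banking and Finance* 32, 1709–1722.

Busseti, E., Boyd, S., 2015. Volume weighted average price optimal execution. arXiv:1509.08503.

Cartea, Á., Jaimungal, S., 2016. A closed-form execution strategy to target volume weighted average price. *SIAM Journal on Financial Mathematics* 7, 760–785.

Clark, P.K., 1973. A subordinated stochastic process model with finite variance for speculative prices. *Econometrica* 41, 135–155.

Cover, T.M., 1968. Estimation by the nearest neighbor rule. *IEEE Transactions on Information Theory* 14, 50–55.

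Dembo, A., Kagan, A., Shepp, L.A., 2001. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350.

Efron, B., Stein, C., 1981. The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Frei, C., Westray, N., 2015. Optimal execution of a VWAP order: a stochastic control approach. *Mathematical Finance* 25, 612–639.

Guéant, O., Royer, G., 2014. VWAP execution and guaranteed VWAP. *SIAM Journal on Financial Mathematics* 5, 445–471.

Henderson, V., Wojakowski, R., 2002. On the equivalence of floating- and fixed-strike Asian options. *Journal of Applied Probability* 39, 391–394.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Kakade, S.M., Kearns, M., Mansour, Y., Ortiz, L.E., 2004. Competitive algorithms for VWAP and limit order trading. *Proceedings of the 5th ACM Conference on Electronic Commerce*, 189–198.

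Kato, T., 2015. VWAP execution as an optimal strategy. *JSIAM Letters* 7, 33–36. Long version: arXiv:1408.6118.

Konishi, H., 2002. Optimal slice of a VWAP trade. *Journal of Financial Markets* 5, 197–221.

Lijoi, A., Nipoti, B., Prünster, I., 2014. Bayesian inference with dependent normalized completely random measures. *Bernoulli* 20, 1260–1291.

McCulloch, J., Kazakov, V., 2012. Mean variance optimal VWAP trading. Working paper, SSRN.
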